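# Functional Central Limit Theorems for Stochastic Proximal Algorithms in Singular Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-term fluctuations of the stochastic proximal algorithm on a Hadamard space, near a minimizer at which the space may be singular. This covers Sturm's inductive mean and the recursive median of phylogenetic trees. With no smoothness assumption, and under a non-degeneracy condition on the noise, we prove that the rescaled trajectories are tight and that every limit is a Euclidean diffusion with a maximal monotone drift. On polyhedral complexes, we identify this drift under a second-order condition and obtain a functional central limit theorem. The limit is reflected in a cone, and it has a repulsive drift created by a hierarchy of faster fluctuations. In tree space, the theorem applies to the inductive mean of every distribution with finite variance whose support contains a neighborhood of its mean, and the repulsion is of Bessel type. Without the support condition, the central limit theorem can fail.

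## 1 Introduction

### 1.1 Framework

This paper is about the trajectory of stochastic algorithms that minimize a convex objective over a space with singularities. Let $(M,d)$ be a separable Hadamard space, that is, a complete CAT(0) space [8]. A function is $\alpha$-convex if its second derivative along unit speed geodesics is at least $\alpha$ in the sense of distributions, and convex if it is $0$-convex.

Let $X,X_1,X_2,\ldots$ be i.i.d. random variables. Let $\phi(x,\theta)$ be a loss that is measurable in $x$, and convex and continuous in $\theta\in M$. We assume that $\Phi(\theta)=\mathbb E[\phi(X,\theta)]$ is finite and has a minimizer $\theta^*$. Given $\theta_0\in M$ and $\delta>0$, the stochastic proximal algorithm is
$$\theta_n=\operatorname*{argmin}_{\theta\in M}\Big\{\frac\delta n\phi(X_n,\theta)+\frac12d(\theta,\theta_{n-1})^2\Big\},\qquad n\ge1.\tag{1}$$
In a Euclidean space, this is the implicit form of stochastic gradient descent (SGD). Two losses are of special interest when $X$ takes values in $M$.

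- **Means.** Here $\phi(x,\theta)=d(x,\theta)^2/2$. For $\delta=1$, the algorithm travels a fraction $1/(n+1)$ of the geodesic from $\theta_{n-1}$ to $X_n$. This is the *inductive mean* of Sturm [25].
- **Medians.** Here $\phi(x,\theta)=d(x,\theta)-d(x,\theta_0)$. The algorithm moves towards $X_n$ by a distance $\min(\delta/n,d(\theta_{n-1},X_n))$.

Our main example is the tree space $\mathcal T_N$ of [6], in which (1) is a standard way of computing means and medians [2, 22]. Its points are the unrooted trees with $N\ge4$ labelled leaves and with lengths on their internal edges. Each internal edge splits the leaves into two sets, and two splits are compatible if they can occur in the same tree. The space $\mathcal T_N$ is obtained by gluing one Euclidean orthant for each set of pairwise compatible splits.

### 1.2 Contributions

Flamand and Brunel [13] proved a functional central limit theorem (FCLT) for SGD with step-sizes $\delta/n$ and a convex, possibly non-smooth loss. Their space is Euclidean, their objective is twice continuously differentiable near $\theta^*$, and their limit is Gaussian. We study what replaces this limit when neither the space nor the objective is smooth.

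1. For general convex losses, every limit of the rescaled trajectory solves a monotone stochastic differential inclusion in a Euclidean convex set (Theorem 1).
2. On polyhedral complexes of any dimension, we prove an FCLT under a second-order condition (Theorem 2). The limit differs from that of [13] by a reflection and by a repulsive drift, which we compute recursively.
3. In tree space, this condition holds whenever $\theta^*$ is interior to the support of $X$, and the repulsion is explicit (Theorem 3).
4. There is a compactly supported distribution on $\mathcal T_5$ for which the rescaled inductive mean has no limit law (Theorem 4). Subsequences are therefore unavoidable in Theorem 1.

The repulsion is visible in very small examples. For a distribution supported on three trees, we find that $n\,d(\theta_n,\theta^*)^2$ converges to a chi-squared law with $7/6$ degrees of freedom.

### 1.3 Related work

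The law of large numbers for inductive means is due to Sturm [25]. Convergence of (1) for general losses is studied in [2, 3, 24], and concentration bounds are given in [9].

Two earlier results on limit laws are closest to ours, besides [13]. Arnaudon, Dombry, Phan and Yang [1] proved an FCLT for $p$-means of compactly supported measures on Riemannian manifolds. Basrak [5] found the limit laws of the inductive mean on binary metric trees, where three regimes occur. To our knowledge, no limit law for (1) was available at singular points beyond this one-dimensional setting. The proofs in [1, 13] rest on the convergence of generators. This fails here, because the rescaled one-step drift diverges.

Much more is known about the offline estimator, the empirical Fréchet mean. Central limit theorems hold on open books [15], on orthant spaces [4] and on smoothly stratified spaces [21]. Our critical cone is the escape cone of [21], and iterated tangent cones also appear there. The offline limits are functions of a single Gaussian vector and contain no analogue of our repulsion.

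In Euclidean spaces, reflected limits of constrained algorithms are treated in [18], and asymptotic normality along an active manifold is proved in [12]. That fast transverse noise can create a drift along a smooth manifold is classical [16], and has been used for SGD in [19]. We compute this drift by freezing the slow variable, as in Khasminskii's averaging method [17]. Our notion of solution is a time-dependent version of Cépa's [10].

## 2 Main results

We write $|\theta|=d(\theta,\theta^*)$, and all balls are closed. Let $T$ be the tangent cone of $M$ at $\theta^*$. It is a Hadamard space with apex $0$, in which we set $|z|=d(z,0)$ and $\langle y,z\rangle=(|y|^2+|z|^2-d(y,z)^2)/2$. The map $\log:M\to T$ is $1$-Lipschitz and preserves $|\cdot|$.

**Assumption 1.** The cone $T$ is doubling and, as $r\to0$,
$$\sup_{|\theta|,|\theta'|\le r}|d(\theta,\theta')-d(\log\theta,\log\theta')|=o(r).$$

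This holds if $M$ is locally compact and its geodesics can be extended [20, Section 5]. It also holds if $M$ is a *polyhedral complex*. By this we mean a Hadamard space that is a locally finite union of convex subsets, called cells, which are isometric to Euclidean polyhedra and meet along common faces. In that case, small balls around $\theta^*$ are isometric to balls around $0$ in $T$ [8, Chapter I.7]. Moreover, $T$ is a *polyhedral cone*: a polyhedral complex made of finitely many cones with a common apex.

**Assumption 2.** There is a function $\ell$ with $\mathbb E[\ell(X)^2]<\infty$ such that $\phi(x,\theta)-\phi(x,\theta')\le\ell(x)(1+|\theta|)d(\theta,\theta')$ for all $x,\theta,\theta'$.

**Assumption 3.** There are $0\le\alpha\le\lambda$ with $\delta(\lambda+\alpha)>1$ such that each $\phi(x,\cdot)$ is $\alpha$-convex and $\Phi$ is $\lambda$-convex near $\theta^*$.

For $\alpha=0$, this is the condition on the step-size in [13]. For means, Assumptions 2 and 3 hold as soon as $\mathbb E|X|^2<\infty$ and $\delta>1/2$. The following preliminary result is proved in the appendix.

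**Proposition 1.** *Under Assumptions 2 and 3, $\theta_n\to\theta^*$ almost surely and $(\sqrt n|\theta_n|)_{n\ge1}$ is tight.*

To zoom in on $\theta^*$, set
$$d_n=\sqrt n\,d,\qquad \phi_n(x,\cdot)=\sqrt n\,(\phi(x,\cdot)-\phi(x,\theta^*)),\qquad U_n=n(\Phi-\Phi(\theta^*)).$$
Let $\ell_n(x)\le2\ell(x)$ be the Lipschitz constant of $\phi(x,\cdot)$ on $B_n=B(\theta^*,n^{-1/4})$, and let $\sigma^2=\lim_n\mathbb E[\ell_n(X)^2]$.

For $z_n\in B_n$ and $z\in T$, we write $z_n\to z$ if $\sqrt n\log z_n\to z$. By Assumption 1, distances pass to such limits, hence so do midpoints. Moreover, $\phi_n(x,z_n)$ has a limit $f(x,z)$. This follows from convexity when $z$ is tangent to a geodesic, and from the Lipschitz bound in general.

The function $f(x,\cdot)$ is convex, positively homogeneous and $\ell(x)$-Lipschitz, and $F=\mathbb E[f(X,\cdot)]$ is non-negative. We call $C=\{F=0\}$ the *critical cone*. It is closed and convex.

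**Assumption 4.** The critical cone is flat: it is isometric to a convex cone of a Euclidean space, with $0$ sent to the origin.

By Lemma 3, this holds whenever the noise is non-degenerate, in the sense that $z\mapsto f(X,z)\in L^2$ is injective on $C$. Since $f(X,\cdot)$ is convex and has mean zero on $C$, it is almost surely linear there. We write $f(X,z)=-\xi^\top z$ for $z\in C$, where $\xi$ is a centered, square integrable vector in the span of $C$.

We now describe the limit equations. Let $D$ be a closed convex set that contains $0$ and spans a Euclidean space $L$. Let $W$ be a Brownian motion in $L$ with covariance $\Gamma$. Let $(\mathcal A_t)_{t>0}$ be maximal monotone operators on $L$ with domains in $D$, and let $\gamma(t)=\delta/t$ or $\gamma\equiv1$. A continuous $D$-valued process $Z$ *solves*
$$\mathrm dZ_t\in-\mathcal A_t(Z_t)\,\mathrm dt+\gamma(t)\,\mathrm dW_t\tag{2}$$
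if, almost surely, $K=\int\gamma\,\mathrm dW-Z$ has locally bounded variation and satisfies two conditions:

- $\dot K_t\in\mathcal A_t(Z_t)$ for almost every $t$;
- the singular part of $\mathrm dK$ is directed along outer normals to $D$ at $Z_t$.

By Lemma 2, $Z_s$ and $W$ determine the solution after time $s$. The same lemma shows that a monotone map $p$, defined on a dense subset of the interior of $D$, has a unique maximal monotone extension $\overline p$ with domain in $D$.

Let $Z^n_{j/n}=\sqrt n\log\theta_j$, with geodesic interpolation between these times. The rescaling used in [1, 13] corresponds to $Y^n_t=tZ^n_t$. We equip $\mathcal C^0((0,\infty),T)$ with the topology of uniform convergence on compact intervals.

Finally, we say that $U_n$ *epi-converges* to $U:T\to[0,\infty]$ if two conditions hold. First, $\liminf U_n(z_n)\ge U(z)$ whenever $z_n\to z$. Second, every $z$ with $U(z)<\infty$ has a *recovery sequence* $z_n\to z$ such that $U_n(z_n)\to U(z)$.

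**Theorem 1.** *Let Assumptions 1–4 hold. Then $(Z^n)$ is tight in $\mathcal C^0((0,\infty),T)$. Every subsequence has a further subsequence along which the following holds.*

*(i) $U_n$ epi-converges to a convex function $U$, whose domain has closure $D\subseteq C$.*

*(ii) $Z^n$ converges in distribution to a solution of (2), for a deterministic family $(\mathcal A_t)$. Here $\gamma(t)=\delta/t$, and $\Gamma$ is the covariance of the projection of $\xi$ on the span $L$ of $D$.*

*(iii) If $\sigma^2=\operatorname{Tr}\Gamma$, then $\mathcal A_t=\gamma(t)\,\partial U$.*

**Remark 1.** Suppose that $M$ is a Hadamard manifold and that $\Phi$ has a second-order expansion at $\theta^*$, with Hessian $H$. Then $D=T$ and $U(z)=z^\top Hz/2$. By convexity, $\ell_n(X)\to|\xi|$, so (iii) applies. The process $Y=tZ$ then solves $\mathrm dY_t=t^{-1}(I-\delta H)Y_t\,\mathrm dt+\delta\,\mathrm dW_t$, which is the diffusion of [1, 13].

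At a singular point, part of the noise is usually transverse to $D$, and $\sigma^2>\operatorname{Tr}\Gamma$. This part is invisible at scale $n^{-1/2}$, but it can change the drift. We compute its effect in the following setting.

**Assumption 5.** A ball around $\theta^*$ is isometric to a ball around the apex of a polyhedral cone $T$, and on this ball
$$\phi(x,y)=\phi(x,0)-\langle V(x),y\rangle+R(x,y).$$
The function $R(x,\cdot)$ is $\Lambda(x)r$-Lipschitz on $B(0,r)$ for every $r$, with $\mathbb E[\Lambda(X)]<\infty$, and $s^{-2}R(x,sy)$ converges as $s\downarrow0$.

By Lemma 4, this is automatic on a polyhedral complex for means, with $V(x)=\log x$. It also holds for medians, with $V(x)=\log x/|x|$, if $\mathbb E[1/|X|]<\infty$.

Under Assumption 5, $f(x,\cdot)=-\langle V(x),\cdot\rangle$, $|V(x)|\le\ell(x)$ and $R\ge0$. We write $V=V(X)$ and set
$$Q(y)=\lim_{s\downarrow0}s^{-2}\,\mathbb E[R(X,sy)].$$
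In this setting, $L$ denotes the span of $C$ and $\Gamma$ the covariance of $\xi$. The objects $F,C,\xi,\Gamma$ depend only on the pair $(T,V)$.

Suppose that $C\ne\{0\}$ is flat. Call an interior point $u$ of $C$ *generic* if a neighborhood of $u$ in $C$ lies in a single open cell. Generic points form an open dense set: in any open set, take a point whose cell has maximal dimension.

Near a generic $u$, the space $T$ is a product $L\times T'$. Here $T'$ is a polyhedral cone of smaller dimension, and $C$ corresponds to $L\times\{0\}$. Lemma 5 gives the expansion
$$-\langle V,(a,b)\rangle=-\xi^\top a-\langle V',b\rangle+R'(X,a,b),\qquad a\in L,\ b\in T',\tag{3}$$
and shows that the limit
$$Q'(a,b)=\lim_{s\downarrow0}s^{-2}\,\mathbb E[R'(X,a,sb)]$$
exists. We call $(T',V')$ the *transverse pair* at $u$, and we mark the objects attached to it with a prime.

**Definition 1.** The pair $(T,V)$ is *regular* if $C=\{0\}$, or if $C$ is flat and the following holds at almost every generic $u$:

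- the transverse pair is regular;
- $Q'(u,\cdot)$ is $\lambda'$-convex on $C'$ for some $\lambda'>0$;
- $Q'(\cdot,b)$ is differentiable at $u$ for every $b\in C'$.

This recursive condition plays the role of a positive definite Hessian. The *repulsion* $\beta$ of a regular pair is also defined recursively. It is zero if $C=\{0\}$, and otherwise
$$\beta(u)=-\int_{C'}\nabla_aQ'(u,b)\,\pi_u(\mathrm db).\tag{4}$$
Here $\pi_u$ is the equilibrium law of (2) on $C'$, with $\gamma\equiv1$, covariance $\Gamma'$ and operator $\overline{\nabla_bQ'(u,\cdot)-\beta'}$. Its existence is part of Proposition 3 below.

**Theorem 2.** *Let Assumptions 2, 3 and 5 hold, and let $(T,V)$ be regular. Then $Y^n$ converges in distribution in $\mathcal C^0((0,\infty),T)$ to the diffusion*
$$\mathrm dY_t=t^{-1}\big(Y_t-\delta\nabla Q(Y_t)\big)\mathrm dt+\delta^2\beta(Y_t)\,\mathrm dt+\delta\,\mathrm dW_t,\tag{5}$$
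*normally reflected in $C$. Precisely, $Z_t=Y_t/t$ solves (2) with $D=C$, $\gamma(t)=\delta/t$ and*
$$\mathcal A_t=\overline{\gamma(t)\nabla Q-\gamma(t)^2\beta}.\tag{6}$$
*It is the only solution, in law, for which $(\sqrt tZ_t)_{t>0}$ is tight.*

**Remark 2.** If $C$ is flat and $F$ is linear on every cell, then $C'=\{0\}$, so the pair is regular and $\beta=0$. Linearity holds for every distribution on an open book or on a product of metric trees. This explains why no repulsion appears in [5].

The proofs compare several trajectories driven by the same data. Let $n\to\infty$ be a real parameter, let $\gamma$ be either of the two functions above, and set $\epsilon_j=n^{-1/2}\gamma(j/n)$. A *run from time $s>0$* is a sequence
$$\vartheta_j=\operatorname*{argmin}_{B_n}\Big\{\epsilon_j\phi_n(X_j,\cdot)+\frac12d_n(\cdot,\vartheta_{j-1})^2\Big\},\qquad j>j_0=\lfloor ns\rfloor.$$
Its initial point $\vartheta_{j_0}\in B_n$ must be independent of the later data, with $\sup_n n\mathbb E|\vartheta_{j_0}|^2<\infty$. We rescale runs in the same way as $(\theta_j)$.

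For $\gamma(t)=\delta/t$, a run follows (1) as long as it stays in the interior of $B_n$. For $\gamma\equiv1$, it has the constant step-size $1/n$.

**Proposition 2.** *Let Assumptions 1, 2 and 4 hold. Every sequence $n\to\infty$ has a subsequence satisfying Theorem 1(i). Let $S$ be a countable dense subset of the interior of $D$ in $L$. There are a further subsequence and deterministic monotone maps $p_t:S\to L$ with the following properties.*

- *Every run from time $s$ is tight in $\mathcal C^0((s,\infty),T)$, and all its limits solve (2) with $\mathcal A_t=\overline{p_t}$.*
- *If $\sigma^2=\operatorname{Tr}\Gamma$, then $\overline{p_t}=\gamma(t)\partial U$ for almost every $t$.*

*Proof.* Every sequence of functions on a separable metric space has an epi-convergent subsequence [11, Theorem 8.5]. We apply this to $z\mapsto\inf\{U_n(\theta):\theta\in B_n,\ \sqrt n\log\theta=z\}$. The limit $U$ is lower semicontinuous, and it is convex because midpoints pass to the limit. If $z_n\to z$, then $n^{-1/2}U_n(z_n)\to F(z)$, so $D\subseteq C$.

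We replace $\xi$ by its projection on $L$. We fix a recovery sequence $z_n$ for each $z\in\operatorname{dom}U$, with $z_n=\theta^*$ for $z=0$. Below, times range over a compact subset of $(0,\infty)$.

*Step 1: an energy inequality.* By Lemma 1, a run satisfies, for $z\in\operatorname{dom}U$,
$$\begin{aligned}&\tfrac12d_n(\vartheta_k,z_n)^2+I_k(z)+\sum_{j_0<j\le k}\frac{\epsilon_j}{\sqrt n}U_n(\vartheta_{j-1})\\&\qquad=\tfrac12d_n(\vartheta_{j_0},z_n)^2+\mathcal M_k(z)+\sum_{j_0<j\le k}\Big(\frac{\epsilon_j}{\sqrt n}U_n(z_n)+\frac{\epsilon_j^2}2\ell_n(X_j)^2\Big).\end{aligned}\tag{7}$$
Here $I(z)$ is non-decreasing and starts from $0$. The martingale $\mathcal M(z)$ is obtained by centering the terms $\epsilon_j[\phi_n(X_j,z_n)-\phi_n(X_j,\vartheta_{j-1})]$. Its increments are bounded by $2\epsilon_j(\ell(X_j)+\mathbb E\ell(X))\,d_n(\vartheta_{j-1},z_n)$.

The three terms on the left of (7) therefore have bounded expectations. By Doob's inequality, $\max_kd_n(\vartheta_k,\theta^*)$ is tight. By Aldous' criterion and the bound $\max_j\ell(X_j)=o_P(\sqrt n)$, the processes $\mathcal M_{\lfloor n\cdot\rfloor}(z)$ are tight with continuous limits. The last sum in (7) converges uniformly in probability to a Lipschitz function of time.

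*Step 2: tightness.* Fix $r,\eta>0$ and a finite $\eta$-net of $D\cap B(0,r+\eta)$ inside $\operatorname{dom}U$. Consider the event that the rescaled run stays in $B(0,r)$.

By compactness, $U_n$ tends to infinity uniformly over points whose rescaled logarithm lies in $B(0,r)$ at distance at least $\eta$ from $D$. By Step 1, the time spent at such points tends to $0$ in probability. So, for fixed $h>0$ and with probability tending to one, every time interval of length $h$ contains a time at which $d_n(\vartheta_j,z_n)\le3\eta$ for some $z$ in the net.

If $h$ is small, (7) shows that, with high probability, none of the quantities $d_n(\vartheta_j,z_n)^2$ increases by more than $\eta^2$ within time $2h$. After time $s+h$, the run then oscillates by at most $8\eta$ on intervals of length $h$. This proves tightness, and the limits take values in $D$. If the run starts from a recovery sequence, the same argument gives tightness on $[s,\infty)$.

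*Step 3: bounded variation.* By Donsker's theorem, $\sum\epsilon_j\xi_j$ converges to $N=\int\gamma\,\mathrm dW$. Let $(Z,W)$ be a joint limit and $K=N-Z$. The increments of $W$ are independent of the past of $(Z,W)$.

Subtract the identities (7) for two points $z,z'$. Since $\phi_n(X,z_n)\to-\xi^\top z$ in $L^2$, we have
$$\mathcal M(z)-\mathcal M(z')=-(z-z')^\top\textstyle\sum\epsilon_j\xi_j+o_P(1).$$
Moreover, $\frac12|Z-z|^2-\frac12|Z-z'|^2$ equals $-(z-z')^\top Z$ up to a constant. Writing $\Delta$ for an increment over a time interval of length $h$, we obtain from Fatou's lemma
$$\mathbb E|(z-z')^\top\Delta K|\le\liminf_n\mathbb E[\Delta I(z)+\Delta I(z')]+ch.\tag{8}$$
Summing over finer and finer partitions shows that $K$ has locally bounded variation.

*Step 4: short runs.* For dyadic $s>0$ and $u\in S$, consider the run from time $s$ started at the recovery point $u_n$. We extract a subsequence along which all these runs converge jointly with the noise, to limits $Z^{s,u}$. Set
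$$\kappa(s,h,u)=u+N_{s+h}-N_s-Z^{s,u}_{s+h}.$$
We claim that, for $h\le1$ and with constants depending on $u$,
$$\mathbb E\sup_{s\le t\le s+h}|Z^{s,u}_t-u|^4\le ch^2,\qquad\mathbb E|\kappa|\le ch,\qquad\mathbb E|\kappa|^2\le ch^{4/3}.\tag{9}$$

Taking $z=u$ in (7) gives $\mathbb E[d_n(\vartheta_k,u_n)^2]\le ch$ up to time $s+h$, for large $n$. Hence $\mathbb E\max_k\mathcal M_k(u)^2\le ch^2$. Letting $n\to\infty$ in (7) yields the first bound.

For the second, take $z,z'=u\pm w$ with $w$ small. The triangle inequality gives $d_n(\vartheta_k,z_n)^2+d_n(\vartheta_k,z_n')^2\ge d_n(z_n,z'_n)^2/2$, with asymptotic equality at $k=j_0$. Adding the two identities (7) then gives $\mathbb E[\Delta I(z)+\Delta I(z')]\le ch+o(1)$, and (8) applies.

The third bound follows from $\mathbb E|\kappa|^2\le(\mathbb E|\kappa|)^{2/3}(\mathbb E|\kappa|^4)^{1/3}$.

*Step 5: the drift.* For $h=2^{-m}$, set $p^h_t(u)=h^{-1}\mathbb E\kappa(ih,h,u)$ when $ih\le t<(i+1)h$. By (9), we can let $h\to0$ along a subsequence so that, for each $u\in S$, $p^h(u)$ converges weakly-$*$ in $L^\infty_{\rm loc}(0,\infty)$ to some $p(u)$.

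By Lemma 1, the distance between two runs is non-increasing. For a limit $Z$ of any run started before time $s$, this reads
$$|Z_s-u-(K_{s+h}-K_s-\kappa(s,h,u))|\le|Z_s-u|.$$
Expanding the square gives
$$(Z_s-u)^\top(K_{s+h}-K_s)\ge(Z_s-u)^\top\kappa(s,h,u).\tag{10}$$
In the same way, $(u'-u)^\top(\kappa(s,h,u')-\kappa(s,h,u))\ge0$. So $p_t$ is monotone for almost every $t$, and we set $p_t=0$ at the remaining times.

Sum (10) over $s=ih$ in a dyadic interval, and let $h\to0$. The left side converges to $\int(Z_t-u)^\top\mathrm dK_t$.

On the right side, the variables $\kappa(ih,h,u)$ are independent, since they come from disjoint blocks of data. By (9), their sum over any dyadic interval converges in $L^2$ to $\int p_t(u)\,\mathrm dt$, and the sum of their norms is bounded in $L^1$. Approximating $Z$ uniformly by step functions, we see that the right side converges in probability to $\int(Z_t-u)^\top p_t(u)\,\mathrm dt$.

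Therefore, almost surely, the measure $(Z_t-u)^\top(\mathrm dK_t-p_t(u)\,\mathrm dt)$ is non-negative for every $u\in S$. By Lemma 2(i), its absolutely continuous part gives $\dot K_t\in\overline{p_t}(Z_t)$. Its singular part gives the condition on normals. Hence $Z$ solves (2).

*Step 6: the case $\sigma^2=\operatorname{Tr}\Gamma$.* By (9),
$$\tfrac12\mathbb E|Z^{s,u}_{s+h}-z|^2=\tfrac12|u-z|^2+(z-u)^\top\mathbb E\kappa+\tfrac12\operatorname{Tr}\Gamma\int_s^{s+h}\gamma^2+o(h).$$
Take expectations in (7), and use Fatou's lemma and the lower semicontinuity of $U$. This gives
$$(z-u)^\top\mathbb E\kappa\le(U(z)-U(u))\int_s^{s+h}\gamma+\tfrac12(\sigma^2-\operatorname{Tr}\Gamma)\int_s^{s+h}\gamma^2+o(h).$$
If $\sigma^2=\operatorname{Tr}\Gamma$, it follows that $p_t(u)\in\gamma(t)\partial U(u)$ for almost every $t$. Since $\partial U$ is maximal monotone, Lemma 2(i) concludes. ∎

The next proposition identifies the drift. Near a generic point, the transverse coordinate follows a proximal algorithm of the same kind in lower dimension, on a faster time scale.

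**Proposition 3.** *Let Assumptions 2 and 5 hold, and let $(T,V)$ be regular. Then $\beta$ is well defined almost everywhere and $-\beta$ is monotone. For both choices of $\gamma$, every limit of a run solves (2) with $D=C$ and with the operator (6).*

*Proof.* We identify $(B_n,d_n)$ with a ball of $T$. Then $\phi_n=f+n^{-1/2}R_n$, where $R_n(x,z)=nR(x,z/\sqrt n)$ is $\Lambda(x)r$-Lipschitz on $B(0,r)$. Thus $U_n=\sqrt nF+\mathbb ER_n$ epi-converges to the function equal to $Q$ on $C$ and to $+\infty$ elsewhere. In particular, $D=C$.

We argue by induction on the dimension of $T$. There is nothing to prove if $C=\{0\}$. Otherwise, choose $S$ among the generic points at which the conditions of Definition 1 hold and $Q$ is differentiable. Fix $u\in S$.

By Lemma 5, the *frozen loss*
$$g(x,b)=-\langle V'(x),b\rangle+R'(x,u,b)$$
satisfies Assumptions 2 and 5 on a ball of $T'$. Its mean $F(u,\cdot)$ is minimal at $0$. The induction hypothesis applies to $g$, and its operator for $\gamma\equiv1$ is $\lambda'$-strongly monotone. Lemma 2(iii) then provides $\pi_u$, which has a finite second moment. So (4) is well defined.

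There is also $c_1>0$ such that
$$\mathbb E[g(X,b)]\ge c_1|b|^2\quad\text{for small }b.\tag{11}$$
Otherwise, compactness would give a unit vector $e$ with $F'(e)=Q'(u,e)=0$, contradicting Definition 1.

For small $w\in L$, let $\psi(b)=Q'(u+w,b)-Q'(u,b)$. We will show that, as $h\to0$ and locally uniformly in $s$,
$$w^\top\mathbb E\kappa(s,h,u)\le(Q(u+w)-Q(u))\int_s^{s+h}\gamma+\Big(\int\psi\,\mathrm d\pi_u\Big)\int_s^{s+h}\gamma^2+o(h).\tag{12}$$

*Step 1: confinement.* Fix a small $\rho>0$. Let $(a_j,b_j)$ be defined like the run from $u$ at time $s$, but with the minimization restricted to $B(u,\rho)\times B(0,\rho)\subset L\times T'$. Let $G$ be the event that it avoids the boundary of this set until time $s+h$. On $G$, it coincides with the run from $u$. By (9), $\limsup_nP(G^c)\le ch^2/\rho^4$.

In the rest of the proof, we write $\ell_j=\ell(X_j)$ and $\Lambda_j=\Lambda(X_j)$, and constants do not depend on $\rho$ or $h$.

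The point $b_j$ minimizes $\epsilon_jg_j+d(\cdot,b_{j-1})^2/2$ on $B(0,\rho)$, where
$$g_j(b)=\phi_n(X_j,a_j,b)-\phi_n(X_j,a_j,0).$$
This function is convex and $2\ell_j$-Lipschitz. By Lemmas 1 and 5,
$$d(b_j,b_{j-1})\le2\epsilon_j\ell_j,\qquad|g_j(b)-g(X_j,b)|\le c\rho\,(\ell_j|b|^2+n^{-1/2}\Lambda_j).\tag{13}$$
In particular, $|b_j|^2\le|b_{j-1}|^2+4\rho\epsilon_j\ell_j$.

*Step 2: uniform integrability.* For $r\ge0$, let $m_j=(|b_j|-rn^{-1/4})_+$. If $|b_{j-1}|<rn^{-1/4}/2$, then $m_j\le(2\epsilon_j\ell_j-rn^{-1/4}/2)_+$, whose second moment is $o(1/n)$.

Otherwise, we apply Lemma 1 with $z$ the projection of $b_{j-1}$ on $B(0,rn^{-1/4})$. By convexity along the ray through $b_{j-1}$, with the convention $0/0=0$,
$$g_j(b_{j-1})-g_j(z)\ge\frac{m_{j-1}}{|b_{j-1}|}\,g_j(b_{j-1}).$$
By (11) and (13), the conditional mean of the right side is at least $c_1m_{j-1}^2/2-cn^{-1/2}$ when $\rho$ is small. Hence
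$$\mathbb Em_j^2\le(1-c_1\epsilon_j)\,\mathbb Em_{j-1}^2+\frac cn\Big(P\big(|b_{j-1}|\ge rn^{-1/4}/2\big)+o(1)\Big).$$
Taking $r=0$ gives $\mathbb E|b_j|^2\le cn^{-1/2}$. For $r>0$, Markov's inequality then gives $\sqrt n\,\mathbb Em_j^2\le cr^{-2}+o(1)$. Thus the variables $\sqrt n|b_j|^2$ are uniformly integrable as $n\to\infty$.

*Step 3: the transverse law.* Fix $\tau\ge1$. Take any sequence of indices $j=j(n)$ in our time interval such that $i_0=j-\lfloor\tau/\epsilon_j\rfloor\ge j_0$. Set $\tilde b_{i_0}=b_{i_0}$. For $i_0<i\le j$, let $\tilde b_i$ minimize $\epsilon_jg(X_i,\cdot)+d(\cdot,\tilde b_{i-1})^2/2$ on $B(0,\rho)$. As in Step 2, $\mathbb E|\tilde b_i|^2\le cn^{-1/2}$.

On this window, $|\epsilon_i-\epsilon_j|\le c\tau/n$. By (13), the function $|\epsilon_ig_i-\epsilon_jg(X_i,\cdot)|$, evaluated at $b_i$ or at $\tilde b_i$, has mean at most $c\tau\rho/n$. Summing (16) over the window gives
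$$\mathbb E[d(b_j,\tilde b_j)^2]\le c\tau^2\rho\,n^{-1/2}.$$

With probability tending to one, $(\tilde b_i)$ coincides with a run for the loss $g$, with $\gamma\equiv1$ and with $1/\epsilon_j$ in place of $n$. This run lasts a time $\tau$. We apply the induction hypothesis, and Lemma 2(iii) from one unit of time after its start. It follows that every limit law of $\epsilon_j^{-1/2}b_j$ is within Wasserstein distance $c\eta$ of $\pi_u$ for the metric $W_2$, where
$$\eta=e^{-\lambda'\tau}+\tau\sqrt\rho.$$

The function $\psi$ is $cr$-Lipschitz on $B(0,r)$. Step 2 and Lemma 5 therefore give
$$\mathbb E[R'(X_j,u+w,b_{j-1})-R'(X_j,u,b_{j-1})]\le\epsilon_j\Big(\int\psi\,\mathrm d\pi_u+c\eta+o(1)\Big).\tag{14}$$
Since the sequence $j(n)$ was arbitrary, this holds uniformly in $j$, except for the first $O(\sqrt n)$ indices.

*Step 4: the slow coordinate.* On $G$, the vector $(a_{j-1}-a_j)/\epsilon_j$ is a subgradient of $\phi_n(X_j,\cdot,b_j)$ at $a_j$. By (3), this implies
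$$w^\top(a_{j-1}-a_j+\epsilon_j\xi_j)\le\epsilon_j\zeta_j,$$
where $\zeta_j$ is the increment of $(R'+n^{-1/2}R_n)(X_j,\cdot,b_j)$ between $a_j$ and $a_j+w$.

In $\zeta_j$, replace $(a_j,b_j)$ by $(u,b_{j-1})$ in the term $R'$, and by $(u,0)$ in the term $R_n$. The error is at most
$$c\rho\,(\ell_j|b_{j-1}|^2+\epsilon_j\ell_j^2+n^{-1/2}\Lambda_j),$$
whose mean is at most $c\rho n^{-1/2}$. With (14), we obtain
$$\mathbb E\zeta_j\le\epsilon_j\int\psi\,\mathrm d\pi_u+n^{-1/2}\big(Q(u+w)-Q(u)+c\eta+o(1)\big).$$

Moreover, $\sqrt n|\zeta_j|\le c(\ell_j\sqrt n|b_{j-1}|^2+\ell_j^2+\Lambda_j)$, which is uniformly integrable. So the first $O(\sqrt n)$ indices are negligible, and $\limsup_n\sum_j\epsilon_j\mathbb E[|\zeta_j|\mathbf 1_{G^c}]=o(h)$.

On the other side, $\sum_j(a_{j-1}-a_j+\epsilon_j\xi_j)$ is bounded in $L^2$, and on $G$ it is the discrete version of $\kappa$. By (9) and the Cauchy–Schwarz inequality, every limit of its expectation on $G$ is $\mathbb E\kappa+o(h)$.

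This proves (12) up to an additional error $c\eta h$. Choosing $\tau$ large and then $\rho$ small makes $\eta$ arbitrarily small, so (12) holds.

*Step 5: conclusion.* Letting $h\to0$ in (12) and differentiating at $w=0$ gives $p_t(u)=\gamma(t)\nabla Q(u)-\gamma(t)^2\beta(u)$ for almost every $t$. Differentiation under the integral is justified by $|\psi(b)|\le c|w||b|^2$.

Apply this to the loss $f$ itself, for which $Q=0$. Since $S$ can be chosen to contain any two admissible points, $-\beta$ is monotone. By Lemma 2(i), $\overline{p_t}$ is then the operator (6), whatever the set $S$ and the subsequence. ∎

*Proof of Theorem 1.* Fix $s,r>0$. Consider the run from time $s$ that starts at $\theta_{\lfloor ns\rfloor}$ if $\sqrt n|\theta_{\lfloor ns\rfloor}|\le r$, and at $\theta^*$ otherwise. By Step 1 of the proof of Proposition 2, it stays in the interior of $B_n$ on any bounded time interval, with probability tending to one. By Proposition 1, it then coincides there with $(\theta_j)$, with a probability that is arbitrarily close to one for large $r$ and $n$. All the claims now follow from Proposition 2. ∎

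*Proof of Theorem 2.* By the same coupling and Proposition 3, every limit $Z$ of $(Z^n)$ solves (2) with the operator (6). By Proposition 1, $(\sqrt tZ_t)_{t>0}$ is tight.

The function $Q$ is $\lambda$-convex on $C$, and $-\beta$ is monotone. Let $Z,\tilde Z$ be two solutions with the tightness property, coupled so that they have the same $W$. By Lemma 2,
$$|Z_t-\tilde Z_t|\le(s/t)^{\delta\lambda}|Z_s-\tilde Z_s|.$$
Assumption 3 implies $\delta\lambda>1/2$, so the right side tends to $0$ in probability as $s\downarrow0$. The limit is therefore unique in law, and the whole sequence converges.

To obtain the form (5), note that $Q'(sa,b)=Q'(a,b)/s$ by homogeneity. By induction and Brownian scaling, $\pi_{su}$ is the image of $\pi_u$ under $b\mapsto\sqrt s\,b$, and $\beta(su)=\beta(u)/s$. Since $\nabla Q$ is homogeneous of degree one, $Y=tZ$ satisfies (5). ∎

We now turn to consequences, whose proofs are in the appendix. The tangent cone of $\mathcal T_N$ at a tree with $k$ internal edges is $\mathbb R^k\times\prod_i\mathcal T_{N_i}$, with one factor for each vertex of degree $N_i\ge4$.

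**Theorem 3.** *Let $M=\mathcal T_N$. Consider means with $\mathbb E|X|^2<\infty$, or medians with $\mathbb E[1/|X|]<\infty$. Suppose that $\theta^*$ is interior to the support of $X$. Then $(T,V)$ is regular.*

*The critical cone is $\mathbb R^k\times[0,\infty)^p$, with at most one half-line in each factor $\mathcal T_{N_i}$. If $y_1,\ldots,y_p$ are the coordinates along these half-lines, then*
$$\beta(y)=\Big(0,\frac{\nu_1}{y_1},\ldots,\frac{\nu_p}{y_p}\Big),\qquad\nu_i=\sum_{j\ge1}2^{-j-1}\operatorname{Tr}\Gamma_i^{(j)}.$$
*Here $\Gamma_i^{(j)}$ is the covariance attached to the $j$-th iterated transverse pair of the corresponding factor, and the sum is finite. In particular, Theorem 2 applies to the inductive mean with no further assumption.*

**Corollary 1.** *In Theorem 2, suppose that $C$ is a half-line and $\Gamma>0$. Write $Q(y)=\lambda_*y^2/2$ and $\beta(y)=\nu/y$. Then*
$$n\,d(\theta_n,\theta^*)^2\xrightarrow[n\to\infty]{}\frac{\delta^2\Gamma}{2\delta\lambda_*-1}\,\chi^2_{1+2\nu/\Gamma}\qquad\text{in distribution.}$$

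The prefactor is the asymptotic variance of one-dimensional SGD [13, Corollary 1]. The singularity changes the number of degrees of freedom.

**Example.** In $\mathcal T_5$, let $X$ be uniform on three trees with one internal edge each. Their splits are $12|345$, $34|125$ and $23|145$, with lengths $1$, $1$ and $\sqrt2$. The first two span a quadrant. Its union with the ray of the third is convex, so we may take this union as $M$.

Here $3F(y)=\sqrt2|y|-y_1-y_2$ on the quadrant, and $3F(y)=(2-\sqrt2)|y|$ on the ray. Thus $\theta^*=0$, the cone $C$ is the diagonal of the quadrant, and $\lambda_*=\Gamma=1$. Moreover, $T'=\mathbb R$, $\Gamma'=1/3$ and $Q'(a,b)=\sqrt2\,b^2/(6a)$. The law $\pi_u$ is that of a stationary Ornstein–Uhlenbeck process, and (4) gives $\nu=\Gamma'/4=1/12$. For the inductive mean,
$$n\,d(\theta_n,\theta^*)^2\longrightarrow\chi^2_{7/6}.$$
In contrast, the empirical Fréchet mean eventually has norm $n^{-1}\big(\sqrt{n_1^2+n_2^2}-\sqrt2\,n_3\big)_+$, where $n_i$ counts the occurrences of the $i$-th tree. Its corresponding limit is the equal mixture of $\chi^2_1$ and a point mass at $0$.

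Our last result shows that some condition such as regularity is needed.

**Theorem 4.** *There is a compactly supported distribution on $\mathcal T_5$ whose inductive mean, started at $\theta^*$, is such that $\sqrt n\,d(\theta_n,\theta^*)$ does not converge in distribution. It is carried by a convex subcomplex on which Assumptions 1–5 hold.*

## 3 Conclusion

The Gaussian limit of the SGD trajectory is one instance of a more general structure. Because proximal steps are contractions, every scaling limit has a monotone drift. Its behavior at the boundary is then determined by its values at a dense set of interior points. This reduces a limit theorem on a singular space to a computation at generic points, which we carried out by induction on the dimension.

Several questions remain open. We do not treat non-flat critical cones, which can only occur with degenerate noise. Regularity is sufficient for convergence, but we do not give a necessary and sufficient condition. In particular, we do not know whether the FCLT holds for every finitely supported distribution on a polyhedral complex. Finally, when $C=\{0\}$, our results only say that the fluctuations are $o_P(n^{-1/2})$.

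## A Intermediate lemmas

**Lemma 1.** *Let $g$ be continuous and $\alpha$-convex, with $\alpha\ge0$, on a closed convex subset $\Omega$ of a Hadamard space. Let $y\in\Omega$, and let $y^+$ minimize $g+d(\cdot,y)^2/2$ on $\Omega$. If $g(y)-g(\cdot)\le\ell\,d(y,\cdot)$, then $d(y,y^+)\le\ell$ and, for all $z\in\Omega$,*
$$(1+\alpha)d(y^+,z)^2\le d(y,z)^2+2(g(z)-g(y))+\ell^2.\tag{15}$$
*If $\tilde y^+$ is obtained in the same way from a convex $\tilde g$ and a point $\tilde y$, then*
$$d(y^+,\tilde y^+)^2\le d(y,\tilde y)^2+2(g-\tilde g)(\tilde y^+)-2(g-\tilde g)(y^+).\tag{16}$$

*Proof.* The minimized function is $(1+\alpha)$-convex, which gives the standard inequality
$$(1+\alpha)d(y^+,z)^2\le d(y,z)^2-d(y,y^+)^2+2(g(z)-g(y^+)).$$
Taking $z=y$ gives $d(y,y^+)\le\ell$. The bound $2\ell d(y,y^+)-d(y,y^+)^2\le\ell^2$ gives (15).

For (16), take $z=\tilde y^+$ and add the symmetric inequality. Then use the fact that, in a CAT(0) quadrilateral, the sum of the squared diagonals is at most the sum of the squared sides. ∎

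We call an operator $A$ *$\mu$-strongly monotone* if $A-\mu I$ is monotone.

**Lemma 2.** *(i) Let $S$ be dense in the interior of $D$, and let $p:S\to L$ be monotone. Then*
$$\overline p=\{(y,q)\in D\times L:\ (y-u)^\top(q-p(u))\ge0\ \text{ for all }u\in S\}$$
*is the only maximal monotone extension of $p$ with domain in $D$. If $p$ is $\mu$-strongly monotone, with $\mu\ge0$, then so is $\overline p$.*

*(ii) If $\mathcal A_t$ is $\mu_t$-strongly monotone, two solutions of (2) with the same $W$ satisfy $|Z_t-\tilde Z_t|\le e^{-\int_s^t\mu}|Z_s-\tilde Z_s|$.*

*(iii) Suppose that $\gamma\equiv1$ and that $\mathcal A_t=\mathcal A$ is $\mu$-strongly monotone, with $\mu>0$. Suppose that some solution has locally bounded second moments. Then there is a law $\pi$ with a finite second moment such that every solution satisfies*
$$W_2(\operatorname{law}Z_t,\pi)\le e^{-\mu(t-s)}\big(c+\|Z_s\|_{L^2}\big).$$

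*Proof.* (i) Every monotone operator has a maximal monotone extension whose domain lies in the closed convex hull of its own [7, Chapter II]. Any such extension of $p$ is contained in $\overline p$. So it suffices to show that $\overline p$ is monotone.

Let $(y,q),(y',q')\in\overline p$ and $m=(y+y')/2$. Adding their defining inequalities gives
$$\tfrac12(y-y')^\top(q-q')\ge(m-u)^\top(2p(u)-q-q'),\qquad u\in S.$$
Fix $u_0\in S$ and let $u$ tend to the interior point $m_\varepsilon=m+\varepsilon(u_0-m)$, where $0<\varepsilon<1$. Monotone maps are locally bounded in the interior, so we may assume that $p(u)$ converges to some $v$. Since $m-m_\varepsilon$ is a positive multiple of $m_\varepsilon-u_0$, monotonicity gives $(m-m_\varepsilon)^\top v\ge(m-m_\varepsilon)^\top p(u_0)$. Letting $\varepsilon\to0$ yields $(y-y')^\top(q-q')\ge0$.

The last claim follows from uniqueness, which gives $\overline p=\overline{p-\mu I}+\mu I$.

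(ii) The process $Z-\tilde Z=\tilde K-K$ is continuous with bounded variation, and
$$\tfrac12\,\mathrm d|Z-\tilde Z|^2=-(Z-\tilde Z)^\top(\mathrm dK-\mathrm d\tilde K)\le-\mu_t|Z-\tilde Z|^2\,\mathrm dt.$$

(iii) Let $\pi_t$ be the law at time $t$ of the given solution, shifted to start at time $0$. Time shifts of solutions are solutions. Coupling through the driving Brownian motion and using (ii), we get $W_2(\pi_t,\pi_{t+s})\le ce^{-\mu t}$ for $0\le s\le1$. Hence $\pi_t$ converges at rate $e^{-\mu t}$ to some $\pi$. Comparing any other solution with this one gives the claim. ∎

The next lemma is in the spirit of [14].

**Lemma 3.** *Under Assumptions 1 and 2, if $\Psi:z\mapsto f(X,z)\in L^2$ is injective on $C$, then $C$ is flat.*

*Proof.* The map $\Psi$ is homogeneous, and it is affine along the geodesics of $C$. Hence $\Psi(C)$ is a convex cone. Along the geodesic $(z_t)_{0\le t\le1}$ from $z$ to $z'$ in a cone, we have
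$$|z_t|^2=(1-t)|z|^2+t|z'|^2-t(1-t)d(z,z')^2.\tag{17}$$

Given $z_1,\ldots,z_m\in C$, let $z(a)=\Psi^{-1}(\sum a_i\Psi(z_i))$ for $a\in[0,\infty)^m$. By (17), $|z(a)|^2$ is a polynomial of degree at most two on every segment. It is therefore a polynomial in $a$ and, by homogeneity, a quadratic form. By (17) again, the value of this form at $a-a'$ is $d(z(a),z(a'))^2\ge0$, and its matrix is $(\langle z_i,z_j\rangle)$.

So the kernel $\langle\cdot,\cdot\rangle$ is positive semi-definite on $C$, and $C$ embeds isometrically as a convex cone in a Hilbert space. It is finite-dimensional because $T$ is doubling. ∎

**Lemma 4.** *In a polyhedral complex, identify a ball $B(o,\rho_0)$ with a ball of the tangent cone at $o$. Let $x\ne o$ have direction $e$ at $o$, and let $\rho=\min(\rho_0,d(o,x))$. Then*
$$J(y)=d(y,x)-d(o,x)+\langle e,y\rangle$$
*is $8r/\rho$-Lipschitz on $B(o,r)$ for $r\le\rho_0$, and $s^{-2}J(sy)$ converges as $s\downarrow0$. Consequently, Assumption 5 holds for means if $\mathbb E|X|^2<\infty$, and for medians if $\mathbb E[1/|X|]<\infty$.*

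*Proof.* Since $J$ is $2$-Lipschitz, we may assume that $r\le\rho/4$. Let $x_0=\rho e$, which lies on the geodesic $[o,x]$, and let $y\in B(o,r)$.

By convexity of the metric, $[y,x]$ passes within distance $r$ of $x_0$. By comparison, the angle at $y$ between $x$ and $x_0$ is at most $\arcsin(r/(\rho-r))\le4r/\rho$. The derivative of $d(\cdot,x)$ in a given direction is minus the cosine of the angle with $x$ [8, II.3.6]. Hence $d(\cdot,x)-d(\cdot,x_0)$ is $4r/\rho$-Lipschitz on $B(o,r)$.

The same holds in the tangent cone, with $te$ in place of $x$. Since $d(\cdot,te)-t\to-\langle e,\cdot\rangle$ as $t\to\infty$, the Lipschitz bound follows.

For small $s$, the geodesics $[sy,x]$ meet only finitely many cells altogether, and each geodesic meets each cell in an interval. So $d(sy,x)$ is the least length of a broken line through one of finitely many sequences of cells. By the Tarski–Seidenberg theorem, $s\mapsto s^{-2}J(sy)$ is semi-algebraic. It is bounded, so it converges.

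For medians, $R=J$. For means, $R(x,y)=|x|J(y)+(d(y,x)-|x|)^2/2$, and we can take $\Lambda(x)=9+8|x|/\rho_0$. ∎

**Lemma 5.** *Let $u$ be generic. Almost surely, (3) holds on a deterministic neighborhood of $(u,0)$, with $|V'|\le|V|$, $R'\ge0$ and $R'(X,a,0)=0$. Moreover:*

- *$R'(X,a,\cdot)$ is $c|V|r$-Lipschitz on $B(0,r)$;*
- *$R'(X,\cdot,b)$ is $c|V||b|^2$-Lipschitz;*
- *$s^{-2}R'(X,a,sb)$ converges as $s\downarrow0$.*

*Proof.* Fix $v\ne0$ such that $\langle v,\cdot\rangle$ is linear on $C$, and set $H(a,b)=\langle v,(a,0)\rangle-\langle v,(a,b)\rangle$. This function is convex and vanishes for $b=0$.

Apply Lemma 4 in $T$, with $o=(a,0)$ and $x=tv$. The radius $\rho_0$ can be chosen uniformly for $a$ near $u$. Let $t\to\infty$ along a subsequence on which the direction of $tv$ at $o$ converges. We obtain $v'_a\in T'$, with $|v'_a|\le|v|$, such that $H(a,\cdot)+\langle v'_a,\cdot\rangle$ is $c|v|r$-Lipschitz on $B(0,r)$. In particular, $-\langle v'_a,\cdot\rangle$ is the directional derivative of $H(a,\cdot)$ at $0$, and the remainder is non-negative.

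For $a,\tilde a$ near $u$ and small $s$, write $a=(1-s)a''+s\tilde a$. Convexity gives $H(a,sb)\le sH(\tilde a,b)$. Letting $s\to0$ and then scaling $b$ down to $0$ gives $-\langle v'_a,b\rangle\le-\langle v'_{\tilde a},b\rangle$. By symmetry, $v'_a$ does not depend on $a$, which proves (3).

The remainder is then convex in $a$, with values in $[0,c|v||b|^2]$. This gives its Lipschitz bound in $a$ on a smaller neighborhood. The limit exists by semi-algebraicity, as in Lemma 4. ∎

**Lemma 6.** *For every unit $z\in\mathcal T_N$, there are two disjoint non-empty open cones such that every $v$ in either of them satisfies $\langle v,y\rangle=-|v||y|$ for all $y$ near $z$.*

*Proof.* We use a form of the geodesic criterion of [23]. Let $y,v$ be unit trees with no common split, and with edge lengths $y_e$ and $v_{e'}$. Suppose that some probability $\varpi$ on incompatible pairs $(e,e')$ has marginals $(y_e^2)$ and $(v_{e'}^2)$. Consider the map
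$$x\mapsto\big(\sqrt{\varpi_{ee'}}\,(x_e/y_e-x_{e'}/v_{e'})\big)_{e,e'}.$$
It is $1$-Lipschitz on each orthant, because one of $x_e,x_{e'}$ vanishes there. It sends $y$ and $v$ to opposite unit vectors. Hence $d(y,v)=2$, that is, $\langle v,y\rangle=-1$.

Let $e_0$ be a split of $z$, with leaves $1,2$ on one side and $3,4$ on the other. Take a binary caterpillar tree with the pairs $\{1,3\}$ and $\{2,4\}$ at its two ends. All its $N-3$ splits are incompatible with $e_0$. A split $e\ne e_0$ that is compatible with $e_0$ does not belong to the caterpillar, so it is incompatible with one of its splits, say $\iota(e)$. Give the caterpillar the squared lengths
$$\frac{z_{e_0}^2}{N-3}+\sum_{\iota(e)=e'}z_e^2.$$

For unit $v$ near this tree and unit $y$ near $z$, set
$$\varpi_{e\,\iota(e)}=y_e^2\quad(e\ne e_0),\qquad\varpi_{e_0e'}=v_{e'}^2-\sum_{\iota(e)=e'}y_e^2>0.$$
The criterion applies, which gives one open cone. Exchanging the leaves $3$ and $4$ gives the other. ∎

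## B Proofs

### B.1 Proof of Proposition 1

We follow the localization argument of [13, Theorems 1 and 2]. Let $t_n=\delta/n$ and $\mathcal F_n=\sigma(X_1,\ldots,X_n)$. By (15),
$$(1+\alpha t_n)\,\mathbb E[|\theta_n|^2\mid\mathcal F_{n-1}]\le(1+ct_n^2)|\theta_{n-1}|^2-2t_n(\Phi(\theta_{n-1})-\Phi(\theta^*))+ct_n^2.$$
For some $r>0$, we have $\Phi(\theta)-\Phi(\theta^*)\ge\lambda\min(|\theta|,r)^2/2$. By the Robbins–Siegmund theorem, almost surely $|\theta_n|$ converges and $\sum t_n\min(|\theta_{n-1}|,r)^2<\infty$. The limit is therefore $0$.

Fix $m$ and let $v_n=\mathbb E[|\theta_n|^2\,\mathbf 1\{\max_{m\le j\le n}|\theta_j|\le r\}]$. Then
$$v_n\le\Big(1-\frac{\delta(\lambda+\alpha)+o(1)}n\Big)v_{n-1}+\frac c{n^2}.$$
Since $\delta(\lambda+\alpha)>1$, induction gives $v_n=O(1/n)$. Finally, $P(\sup_{j\ge m}|\theta_j|>r)\to0$ as $m\to\infty$, and tightness follows. ∎

### B.2 Proof of Theorem 3

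We prove the claims, by induction on the dimension, for every pair $(T,V)$ with $F\ge0$ such that:

- $T$ is a product of a Euclidean space and tree spaces;
- $V$ charges every non-empty open cone of $T$.

The pair at $\theta^*$ is of this kind. So are the transverse pairs of any such pair. Indeed, for $v=(a,b)$ and $y=(\tilde a,\tilde b)$ near a generic point, $\langle v,y\rangle=a^\top\tilde a+\langle b,\tilde b\rangle$. Hence $v'=b$, and $V'$ charges every non-empty open cone of $T'$.

*The critical cone.* The function $F$ is a sum of non-negative functions $F_i$, one for each factor, and it vanishes on the Euclidean factor. Let $C_i$ be the critical cone of a tree factor. By continuity and the support condition, every $\langle v,\cdot\rangle$ is affine along the geodesics of $C_i$.

Suppose that $C_i$ contains distinct unit vectors $z,z'$. By Lemma 6, $|\cdot|$ is affine near $z$ along $[z,z']$. By (17), this forces $d(z,z')=2$, so the midpoint is $0$. Then $\langle v,z'\rangle=-\langle v,z\rangle=|v|$ for all $v$ in the two cones of Lemma 6. Both cones would equal the ray of $z'$, a contradiction. Thus $C_i$ is $\{0\}$ or a half-line, and $C$ is flat.

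*Regularity.* If $C=\{0\}$, we are done. Otherwise, all interior points of $C$ are generic, and their transverse pair is regular by induction. Its critical cone is $C'=\prod_{i\le p}C'_i$, where $i$ ranges over the factors that contain a half-line. By homogeneity,
$$Q'(a,b)=\sum_{i\le p}Q'_i(b_i)/a_i,$$
which is differentiable in $a$.

On $C'_i$, the function $Q'_i$ is an expectation of convex functions, since $\langle V'_i,\cdot\rangle$ is linear there. By Lemma 6, with positive probability $-\langle V_i,(a_i,b_i)\rangle=|V_i|(a_i^2+|b_i|^2)^{1/2}$ near the half-line. On this event, the convex function in question is $|V_i||b_i|^2/2$. Hence $Q'_i$ is strongly convex, and $(T,V)$ is regular.

*The repulsion.* By (4), the Euclidean component of $\beta$ vanishes, and
$$u_i\beta_i(u)=\int\frac{Q'_i(b_i)}{u_i}\,\pi_u(\mathrm db).$$
By induction, $\beta'$ is the gradient of $\sum_{i,l}\nu'_{il}\log b_{il}$, where the $b_{il}$ are the half-line coordinates of $C'_i$. By Lemma 2(i), the operator defining $\pi_u$ is the subdifferential of
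$$Q'(u,b)-\sum_{i,l}\nu'_{il}\log b_{il},$$
extended by $+\infty$ outside $C'$. Terms with $\nu'_{il}=0$ are omitted.

Differentiating along dilations of the block $b_i$, we see that every subgradient $q$ at $b$ satisfies $b_i^\top q_i=2Q'_i(b_i)/u_i-\sum_l\nu'_{il}$. Similarly, the $i$-th block of any normal to $C'$ at $b$ is orthogonal to $b_i$. For the solution defining $\pi_u$, Itô's formula therefore gives
$$\frac12\frac{\mathrm d}{\mathrm dt}\mathbb E|b_i|^2=-\frac2{u_i}\mathbb E[Q'_i(b_i)]+\sum_l\nu'_{il}+\frac12\operatorname{Tr}\Gamma'_i.$$
Averaging over a long time interval and using Lemma 2(iii), we find that $u_i\beta_i(u)$ is the constant
$$\nu_i=\frac14\operatorname{Tr}\Gamma'_i+\frac12\sum_l\nu'_{il}.$$
Iterating this recursion gives the stated formula. ∎

### B.3 Proof of Corollary 1

By Lemma 2(i), $\mathcal A_t$ is the subdifferential of $\gamma Q-\gamma^2\nu\log$ on the half-line. Hence $Z_t\,\mathrm dK_t=(\gamma\lambda_*Z_t^2-\gamma^2\nu)\,\mathrm dt$. By Itô's formula, $H_t=t^{2\delta\lambda_*}Z_t^2$ satisfies
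$$\mathrm dH_t=2\sqrt{H_t}\;\delta t^{\delta\lambda_*-1}\,\mathrm dW_t+(\Gamma+2\nu)\,\delta^2t^{2\delta\lambda_*-2}\,\mathrm dt.$$
Moreover, $H_t\to0$ in probability as $t\downarrow0$, because $2\delta\lambda_*>1$. So $H$ is a squared Bessel process of dimension $1+2\nu/\Gamma$, started from $0$ and run with the clock $\delta^2\Gamma t^{2\delta\lambda_*-1}/(2\delta\lambda_*-1)$. Taking $t=1$ gives the result. ∎

### B.4 Proof of Theorem 4

The space $\mathcal T_5$ is the cone over the Petersen graph with edges of length $\pi/2$ [6]. Let $M$ be the cone over one of its pentagons. It is convex: a shortcut of length less than $\pi$ would create a cycle of length less than $9\pi/4$, whereas the girth is $5\pi/2$. We use polar coordinates $(r,\omega)$ on $M$, with $|\omega|\le5\pi/4$ and with $\omega=0$ the diagonal of a quadrant.

Let $\mu$ be a probability measure on $[0,\pi/8]$, and let $\varsigma$ have law $\mu$. Given $\varsigma$, let $X$ be uniform on the four points
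$$(\sqrt2,\pm\pi/4),\qquad(1/\cos\varsigma,\pm(\pi-\varsigma)).$$

Let $y\mapsto\hat y\in\mathbb R^2$ be the map that keeps $r$ and truncates $\omega$ to $[-\pi,\pi]$. It does not increase angles, so $\langle X,y\rangle\le\hat X^\top\hat y$. The values of $\hat X$ are $(1,\pm1)$ and $(-1,\pm\tan\varsigma)$, so $\mathbb E\hat X=0$. Hence $F\ge0$, $\theta^*=0$ and $Q(y)=|y|^2/2$.

The inequality $\langle X,y\rangle\le\hat X^\top\hat y$ is an equality at all four points if $|\omega|\le\varsigma$. If $\pm\omega>\varsigma$, it is strict at the point of angle $\mp(\pi-\varsigma)$. Thus $C=\{|\omega|\le\min\operatorname{supp}\mu\}$, which is flat. For small $\omega$,
$$F(1,\omega)=\frac14\,\mathbb E\Big[\frac{1-\cos((|\omega|-\varsigma)_+)}{\cos\varsigma}\Big].$$

By (17), the points $\Sigma_n=(n+1)\theta_n$ satisfy
$$|\Sigma_n|^2=|\Sigma_{n-1}|^2+2\langle\Sigma_{n-1},X_n\rangle+|X_n|^2.$$
The middle term has non-positive conditional mean, and $X$ is bounded. It follows that $\mathbb E|\Sigma_n|^2\le cn$ and $\mathbb E|\Sigma_n|^4\le cn^2$. So $(n|\theta_n|^2)$ is uniformly integrable. Set
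$$\Delta_n(\mu)=\mathbb E|X|^2-n\,\mathbb E|\theta_n|^2.$$
For each $n$, this is a continuous function of $\mu$ for the weak topology. We compute its limit in two cases.

*Case 1: $0\notin\operatorname{supp}\mu$.* Then $C$ is a two-dimensional wedge, $T'=\{0\}$, $\beta=0$ and $\xi=\hat X$. By Theorem 2, $Y$ is a Brownian motion normally reflected in $C$. Itô's formula gives $\mathbb E|Y_1|^2=\operatorname{Tr}\Gamma=\mathbb E|X|^2$. Hence $\Delta_n(\mu)\to0$.

*Case 2: $\mu(\{0\})>0$.* Then $C$ is a half-line, $\Gamma=1$ and $T'=\mathbb R$. Moreover,
$$\Gamma'=\tfrac12(1+\mathbb E\tan^2\varsigma),\qquad Q'(a,b)=\mu(\{0\})\,\frac{b^2}{8a}.$$
The pair is regular and, as in the Example, $\nu=\Gamma'/4$. Since $\mathbb E|X|^2=1+\Gamma'$, Corollary 1 gives $\Delta_n(\mu)\to\Gamma'/2\ge1/4$.

Both cases are dense in the compact metric space of probability measures on $[0,\pi/8]$. For every $m$, the sets
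$$\bigcup_{n\ge m}\{\Delta_n<1/12\}\qquad\text{and}\qquad\bigcup_{n\ge m}\{\Delta_n>1/6\}$$
are therefore open and dense. By Baire's theorem, some $\mu$ belongs to all of them. For this $\mu$, the sequence $n\,\mathbb E|\theta_n|^2$ does not converge. By uniform integrability, $\sqrt n|\theta_n|$ does not converge in distribution. ∎
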